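\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\pagestyle{plain}

\title{Exponential Bottleneck Routing Games with Long-Lasting High Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the {\em exponential bottleneck games} of Kannan and Busch, a player pays the sum of $2^{C_e}$ over its path, where $C_e$ is the congestion of edge $e$, and the social cost is the largest congestion. Best response dynamics converge in these games, and every equilibrium is within a logarithmic factor of optimal. We show that this guarantee can fail completely on the way to equilibrium, even when the players take turns in round-robin order. We construct a game with $m$ edges, at most three prescribed paths per player and optimal congestion at most $2$ in which, for a suitable initial routing and order, the congestion stays $\Omega(m)$ for $2^{\Omega(\sqrt m)}$ rounds. No routing is worse by more than a constant factor. We also find the guarantee that does hold. For paths of length at most $L$, where $L$ is at least a suitable constant, the worst-case approximation ratio after $T$ rounds is $\Theta(L\log(2m/L))$ for every $T$ from $\Theta(\log^2m)$ up to $2^{\Omega(m^{1/6})}$. The results hold for every fixed integer base in place of $2$.
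\end{abstract}

\section{Introduction}

We consider routing games in which each of $N$ selfish players sends one packet through a network with $m$ edges, along a path from its own strategy set. The quality of the outcome is the {\em bottleneck congestion} $C$, the largest number of paths on one edge. We compare it with the optimal value $C^*$.

If each player minimizes the bottleneck of its own path, the price of anarchy can be proportional to the maximum path length $L$ \cite{BM}. Kannan and Busch \cite{KB} proposed to charge a player $\sum_e2^{C_e}$ instead. They showed that best response dynamics then reach a Nash equilibrium, and they bounded the price of anarchy by $O(\log L\cdot\log m)$. They later gave a logarithmic bound for constant integer bases \cite{KB2}.

Together these facts say that selfish rerouting eventually removes heavy congestion. A network, however, also carries traffic while the players are still moving. Thus, one would like the guarantee to hold after every player has had a moderate number of turns. For linear delays and the total cost objective, this is true up to a constant factor: $O(\log\log N)$ rounds suffice, although an equilibrium may be exponentially far away \cite{FFM}. We determine how much of the guarantee for exponential games can be extended in this way.

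\subsection{Contributions}

We allow edge costs $b^{C_e}$ for any fixed integer $b\ge2$. In a {\em round}, every player plays one exact best response. Our lower bounds are for prescribed strategy sets, as in \cite{KB}, and for a worst-case initial routing and order of the players. The order is the same in all rounds, and no tie-breaking is involved.

Every routing satisfies $C\le mC^*$. We show that the dynamics may fail to improve on this trivial bound for a very long time. There are games with $C^*\le2$ in which
\[
C=\Omega(m)\quad\text{throughout the first }2^{\Omega(\sqrt m)}\text{ rounds,}
\]
although every equilibrium has $C=O(\log m)$ (Corollary~\ref{cor:main}).

We then settle the dependence on the path length. After $O(\log^2m)$ rounds, from any initial routing and in any order, the ratio $C/C^*$ is at most of order
\begin{equation}\label{eq:main}
L\cdot\log(2m/L)
\end{equation}
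(Theorem~\ref{thm:upper}). For every $L$ between a constant and $m$, the ratio can remain of this order for $2^{\Omega(m^{1/6})}$ rounds (Theorem~\ref{thm:general}). With $C^*\le2$ it can do so for $2^{\Omega(\sqrt L)}$ rounds (Theorem~\ref{thm:two}). Hence the linear dependence on $L$, which exponential costs were designed to remove, is still present after any polynomial number of rounds.

Both the schedule and the cost function matter. Standard arguments, which we include for comparison, show that a logarithmic ratio is reached quickly if the players are activated at random, or if the edge costs are polynomials of degree $\lceil\log m\rceil$.

\subsection{Related Work}

Bottleneck routing games were studied by Banner and Orda \cite{BO} and by Busch and Magdon-Ismail \cite{BM}. The efficiency bounds for the exponential variant \cite{KB,KB2} and the polynomial variant \cite{KBV} concern equilibria.

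The quality of states after a few rounds has been studied mainly for the total cost \cite{CMS}. Fanelli, Flammini and Moscardelli \cite{FFM} proved the $O(\log\log N)$ bound above, and Fanelli and Moscardelli \cite{FM} treated polynomial delays. Goemans, Mirrokni and Vetta \cite{GMV} analyzed random activation.

The closest lower bounds are those of Awerbuch {\it et al.} \cite{AAEMS} and of Fanelli, Moscardelli and Skopalik \cite{FMS}. They give exponentially long inefficient best response sequences for linear delays, in which some players move much more often than others. If a player may have $\beta$ turns per round, the lower bound of \cite{FMS} on the ratio is $\Omega(\beta^{1-\epsilon})$ and the upper bound is $O(\beta)$. Here $\beta=1$, and the ratio is nevertheless as large as possible.

The plan of sustaining an inefficient pattern by a long improvement sequence goes back to \cite{AAEMS,FMS}. Exponentially long transients under a cyclic order are known for symmetric threshold networks \cite{GM}, and Orponen \cite{O} used a counter of this type as a clock for the rest of a network. We build our own clock because we need one tick in every round, identical cost functions on all edges, and constant optimal congestion. Our upper bound uses exponentials with a base close to $1$, as in online routing \cite{AAFPW}.

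\section{Definitions}

\subsection{Path Routings}

Let $G=(V,E)$ be a graph with $m=|E|\ge2$ edges. It may be directed or undirected. Player $i$ has a source, a different destination, and a strategy set of simple paths between them. All these paths have length at most $L$, where $L\le m$.

A {\em routing} $\mathbf p=[p_1,\dots,p_N]$ selects one path for each player. We write $C_e$ for the number of selected paths through $e$, and $C=\max_eC_e$. We fix a routing $[p_1^*,\dots,p_N^*]$ with the minimum congestion $C^*$. Since every path has an edge, $C\le N\le mC^*$.

\subsection{Routing Games and Rounds}

The cost of player $i$ is $pc_i=\sum_{e\in p_i}b^{C_e}$. In a {\em Nash-routing}, no player can lower its cost by changing its path.

In its {\em turn}, a player selects a path of minimum cost given the paths of the others. This may be its current path. A {\em round} is a sequence of $N$ turns, one for each player, and a {\em run} is a sequence of rounds from some initial routing. A run is {\em round-robin} if all rounds use the same order. It is {\em tie-free} if the best response is unique in every turn.

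Logarithms without a subscript have base $2$. Constants, including those in asymptotic notation, may depend on $b$ only.

\section{Exponential Bottleneck Games and their Dynamics}

We use the potential $\Phi=\sum_{e\in E}b^{C_e}$ of \cite{KB}. Inserting player $i$ into the routing $\mathbf p_{-i}$ of the others gives
\begin{equation}\label{eq:pot}
\Phi(\mathbf p)=\Phi(\mathbf p_{-i})+(1-1/b)\,pc_i(\mathbf p).
\end{equation}
Thus, the best responses are exactly the paths that minimize $\Phi$. We first record the benchmark for our lower bounds. It is a form of the logarithmic bound of \cite{KB2}, combined with the averaging argument of \cite{GMV}.

\begin{proposition}\label{prop:nash}
Every Nash-routing has $C\le bC^*+\log_bm$. If each turn goes to an independent uniformly random player, then after $O(N\log m)$ turns the expected congestion is at most $(b+1)C^*+\log_bm$.
\end{proposition}
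\begin{proof}
Let $Z=\log_b(\Phi/m)-bC^*$, so that $C\le Z+bC^*+\log_bm$. Let $\Delta_i$ be the amount that player $i$ saves by a best response. Comparison with $p_i^*$ and convexity of $u\log_bu$ give
\[
\sum_i\Delta_i\ge\sum_e(C_e-bC^*)\,b^{C_e}\ge\Phi Z .
\]
Hence $Z\le0$ in a Nash-routing. By (\ref{eq:pot}), a turn of player $i$ lowers $Z$ by at least $\gamma\Delta_i/\Phi$, where $\gamma=(1-1/b)/\ln b<1$. The expected value after a random turn is therefore at most $(1-\gamma/N)Z$. Initially $Z\le mC^*$, so $\mathbb E[Z]\le C^*$ after $\lceil\gamma^{-1}N\ln m\rceil$ turns. \qed
\end{proof}

We now consider rounds. Let $h_e(\rho)$ be the largest congestion of $e$ during round $\rho$, including its first and last routing. If the path selected in a turn contains $e$, we say that the turn {\em sees} the congestion that $e$ has just after it.

\begin{lemma}\label{lem:history}
For every $\rho\ge2$ and every edge $e$, there are $h_e(\rho)$ distinct turns in rounds $\rho-1$ and $\rho$ such that the $r$th of them sees congestion at least $r$ on $e$.
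\end{lemma}
\begin{proof}
Take a moment of round $\rho$ at which $h_e(\rho)$ players use $e$, and list their latest turns chronologically. After the $r$th of these turns, the first $r$ players are all on $e$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
In every run, all routings after the first $O(\log^2m)$ rounds satisfy $C=O(C^*L\log(2m/L))$.
\end{theorem}
\begin{proof}
Suppose that a turn of player $i$ in round $\rho$ sees congestion $x$ on some edge. Since $p_i^*$ was available,
\begin{equation}\label{eq:br}
b^x\le\sum_{e\in p_i^*}b^{h_e(\rho)+1}.
\end{equation}
Fix $B\ge4LC^*$, and let $a=1+1/B$ and $\Psi_\rho=\sum_ea^{h_e(\rho)}$. Then $2\le a^B\le3$. We have $a=b^\theta$ with $0<\theta<1$, and $u^\theta$ is subadditive, so (\ref{eq:br}) also holds with $a$ in place of $b$. Sum that inequality over all turns of rounds $\rho-1$ and $\rho$, and over the at most $L$ edges selected in each. By Lemma~\ref{lem:history},
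\[
aB(\Psi_\rho-m)=\sum_e\sum_{r=1}^{h_e(\rho)}a^r\le aLC^*(\Psi_\rho+\Psi_{\rho-1}).
\]
Since $B\ge4LC^*$, this yields $\Psi_\rho-2m\le(\Psi_{\rho-1}-2m)/3$.

Suppose that $C\le2B\log(3m)$ throughout some round. In that round $\Psi\le m3^{2\log(3m)}$. So $\lceil2\log(3m)\rceil$ rounds later, and in all further rounds, $\Psi\le3m$ and hence $C\le B\log(3m)$. This is the same supposition for $B/2$. The supposition holds in round $1$ for $B=2^{\lceil\log m\rceil}\cdot4LC^*$. By repeated halving, after $O(\log^2m)$ rounds we always have $\Psi\le3m$ for $B=4LC^*$.

Consider two such rounds $\rho-1$ and $\rho$, and let $X=4LC^*\log(3m/L)$. Since $a^X\ge3m/L$, in each of them at most $L$ edges have $h_e\ge X$. So in at most $2LC^*$ of their turns does the right side of (\ref{eq:br}) involve such an edge. Every other turn sees only congestions of at most $X+1+\log L$. Lemma~\ref{lem:history} now gives $h_e(\rho)\le X+1+\log L+2LC^*$ for every $e$. \qed
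\end{proof}

\section{Lower Bounds}

We show that Theorem~\ref{thm:upper} is tight, and remains so for a very large number of rounds. The construction has the following parameters.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Param. & Meaning\\
\hline
$2R$ & number of edges of a ring\\
$\ell$ & number of ring edges in a piece\\
$H=K\ell$ & height of a ring, that is, of the wave on it\\
$n$ & number of wheels in a clock\\
$J$ & number of different ring heights in the main family\\
$M$ & scale of the optimal congestion\\
\hline
\end{tabular}
\end{center}

\subsection{Outline of Proof}

A wave of congestion travels around a {\em ring}. Each player leaves the back slope of the wave and joins the front slope at the same height, so its cost does not change. The player also has an {\em escape} path, and the congestion would be small if everybody escaped. However, the crest of the wave lies on a player's escape whenever its turn comes.

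A {\em clock} turns these neutral moves into strict improvements. To run for a long time it needs exponentially large weights. An edge with many permanent users provides such a weight, but it raises $C^*$. A travelling wave provides one too, since its potential is constant, and its players can escape. We therefore build the weights from further rings, which the clock itself keeps moving.

We describe the games on vertex-disjoint paths, called {\em tracks}. A strategy is given as a set of track edges, and its maximal subpaths are its {\em segments}. Suppose that every strategy of a player has at most $s$ segments. We give the player a new source and destination. We complete each strategy to a simple path through its segments with exactly $2s+2$ new edges, subdividing as needed. Each new edge lies in only one strategy. So these edges add the same amount to all costs of the player and have congestion at most $1$, and we ignore them except when counting edges. A player whose only strategy is one edge needs no new edges.

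\subsection{Rings}

Let $R,K,\ell$ be positive integers with $H=K\ell<R$. A {\em ring} of height $H$ is a track with edges $e_0,\dots,e_{2R-1}$, indexed modulo $2R$. Its {\em pieces} are the sets
\[
A_{t,k}=\{e_{t-r}:(k-1)\ell<r\le k\ell\},\qquad t\in\mathbb Z_{2R},\quad 1\le k\le K .
\]
A piece has at most two segments. A {\em family} is a set of rings with a common $R$, together with a {\em guard} for each piece. The guard of $A_{t,k}$ must be the edge $e_{t-R}$ of a ring in the family whose height is at least $k\ell$.

A ring has one player $(t,k)$, called a {\em runner}, for all $1\le t\le R$ and $1\le k\le K$. The runner has two one-edge tracks $f_0,f_1$ of its own, called its {\em links}, and three strategies:
\begin{itemize}
\item {\em side $0$} consists of $A_{t-R,K+1-k}$ and $f_0$;
\item {\em side $1$} consists of $A_{t,k}$ and $f_1$;
\item the {\em escape} consists of the guards of these two pieces.
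\end{itemize}
Every piece belongs to exactly one runner. The paths of a runner have length $\ell+O(1)$, and a ring with its runners needs $O(RK)$ edges.

In each round, the runners of a family take their turns consecutively, in order of increasing $t$. They all start on side $0$. The {\em intended move} in round $\rho$ is to side $\rho\bmod2$. We call the turns of the runners $(t,\cdot)$ in round $\rho$ {\em step} $(\rho-1)R+t$. For every $t\ge1$, the intended moves of step $t$ in a ring are then from $A_{t-R,K+1-k}$ to $A_{t,k}$, for $k=1,\dots,K$.

\begin{lemma}\label{lem:ring}
Suppose that the runners of a family have so far made their intended moves, and that all its ring edges carry the same number $c$ of players other than runners.
\begin{enumerate}
\item[(a)] A ring of height $H$ has an edge of congestion at least $H$.
\item[(b)] Suppose that it is a runner's turn, that the link of its intended side is empty, and that it shares its current link with one other player. Then the intended move is its unique best response.
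\item[(c)] Between rounds, a ring with $R=H+1$ contributes $b^c\cdot2\sum_{r=0}^Hb^r$ to $\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a ring just before or during step $t$. The runners that do not act in this step occupy the pieces $A_{t-u,k}$ with $1\le u\le R-1$ and $1\le k\le K$. For $0\le r<2R$, the number of them on $e_{t-r}$ is
\[
\lambda(r)=\bigl|\{(u,v):1\le u\le R-1,\ 1\le v\le H,\ u+v=r\}\bigr| .
\]
Therefore $\lambda(0)=0$, $\lambda(R)=H$, and
\begin{equation}\label{eq:wave}
\lambda(r)=r-1,\qquad\lambda(R+r)=H-r\qquad(1\le r\le H).
\end{equation}
Part (a) follows from $\lambda(R)=H$.

The $2K$ pieces involved in step $t$ are disjoint. By (\ref{eq:wave}), on each of $A_{t,k}$ and $A_{t-R,K+1-k}$ the values of $\lambda$ are $(k-1)\ell,\dots,k\ell-1$. So both pieces cost their runner
\[
W=b^c\sum_{r=(k-1)\ell+1}^{k\ell}b^r\le b^{c+k\ell+1}-b .
\]
Staying costs $W+b^2$, and the intended move costs $W+b$. The guard of $A_{t,k}$ carries at least $k\ell$ other runners, by the formula for $\lambda(R)$ in its own ring. The escape contains a second guard as well, so it costs more than $b^{c+k\ell+1}\ge W+b$. This proves (b).

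Just before step $t$, the acting runners add one to each edge $e_{t-R-r}$ with $1\le r\le H$. If $R=H+1$, each number $0,\dots,H$ of runners thus occurs on exactly two edges. This proves (c). \qed
\end{proof}

The next family, which we call the {\em main family}, supplies the logarithmic factor in (\ref{eq:main}). The lower parts of a high wave are guarded by lower waves.

\begin{lemma}\label{lem:family}
For all positive integers $J,M,\ell$ there is a family with pieces of size $\ell$ and at most $8^JM^2\ell$ runners, in which some ring has height $JM\ell$ and every edge guards at most $2M$ pieces.
\end{lemma}
\begin{proof}
Let $R=JM\ell+1$. We arrange rings in a tree. The root has rank $J$, and a ring of rank $q$ has one child of each rank $1,\dots,q-1$. There are $2^{J-1}$ rings. A ring of rank $q$ has $K=qM$. The guard of its piece $A_{t,k}$ lies in the ring itself if $\lceil k/M\rceil=q$, and otherwise in its child of rank $\lceil k/M\rceil$. In both cases that ring has height at least $k\ell$.

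An edge guards $M$ pieces of its own ring and at most $M$ pieces of the parent ring. The number of runners is at most $2^{J-1}\cdot R\cdot JM\le2^JJ^2M^2\ell\le8^JM^2\ell$. \qed
\end{proof}

\subsection{Clocks}

A clock of size $n\ge2$ has $3n+1$ {\em bit players}. Each has two strategies, $0$ and $1$, and starts at $0$. One of them is the {\em driver} $y$. The others form $n$ triples, called {\em wheels}. Wheel $j$ has {\em position} $s_j=0,1,\dots,5$ when its bits are, respectively,
\[
000,\quad100,\quad110,\quad111,\quad011,\quad001 .
\]
The strings $010$ and $101$ have no position. From any position, one of the three bit flips {\em advances} the wheel by $1$ modulo $6$, one moves it back by $1$, and one leaves it without a position.

Let $s_{n+1}=0$, $g_1=1$, and $g_j=2$ for $j\ge2$. For $1\le j\le n$, we call index $j$ {\em legal} if $s_j$ and $s_{j+1}$ are defined and
\[
s_j\equiv g_js_{j+1}+d_j\pmod6\qquad\text{for some }d_j\in\{0,\dots,g_j\}.
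\]
Let $\phi_j=g_j-d_j$ if $j$ is legal, and $\phi_j=2b^2+5$ otherwise. Let $\phi_0=0$ if $y$ equals the parity of the bits of wheel $1$, and $\phi_0=1$ otherwise. We will make the bit players minimize a weighted sum of these functions. Each of them depends on at most six bits, so the next lemma applies.

\begin{lemma}\label{lem:represent}
Let $\phi$ be an integer-valued function of at most six bits $x_i$. There is a finite list of sets of conditions of the form $x_i=0$ or $x_i=1$ with the following properties. The conditions in a set concern distinct bits, and at most one of them has the form $x_i=0$. If $c_\Lambda(x)$ is the number of conditions in set $\Lambda$ that $x$ satisfies, then $\sum_\Lambda b^{c_\Lambda(x)}-(b-1)^6\phi(x)$ is constant.
\end{lemma}
\begin{proof}
In the variables $z_i=(b-1)x_i$, the function $(b-1)^6\phi$ is a multilinear polynomial with integer coefficients. The term $b^{c_\Lambda(x)}$ has a factor $1+z_i$ for each condition $x_i=1$ and a factor $b-z_i$ for each condition $x_i=0$. Thus, for every nonempty set $S$ of bits, both $\prod_{i\in S}z_i$ and its negative are leading terms of permitted sets. Using copies of these sets, we match the nonconstant coefficients in order of decreasing degree. \qed
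\end{proof}

For $0\le j\le n$ and each set $\Lambda$ in the list of $\phi_j$, we create a track, called a {\em block} of level $j$. If $\Lambda$ contains the condition $x_i=\sigma$, then strategy $\sigma$ of bit player $x_i$ contains the whole block. Up to renaming bits there are at most four different functions $\phi_j$, so each level has $O(1)$ blocks. Let $H_j=n+2j$. We use two kinds of clocks.
\begin{itemize}
\item In a {\em static} clock, a block of level $j$ is one edge, together with $H_j$ players whose only strategy is that edge. We put $w_j=b^{H_j}$.
\item In a {\em rotating} clock, a block of level $j$ is a ring with $K=1$, $\ell=H_j$ and $R=H_j+1$, which forms a family by itself. We put $w_j=2\sum_{r=0}^{H_j}b^r$.
\end{itemize}
In both cases $w_0\ge2^n$ and $b^2\le w_j/w_{j-1}\le b^2+1$.

Our games consist of the main family and some clocks of size $n$. Every runner, including those of the blocks, is {\em attached} to one clock. This means that strategy $\sigma$ of that clock's driver contains the runner's link $f_{1-\sigma}$. Each round begins with the bit players, one clock after another. Within a clock, the order is wheel $n$, wheel $n-1$, \dots, wheel $1$, driver. The families of runners follow.

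\begin{lemma}\label{lem:clock}
If fewer than $2^n$ runners are attached to each clock, then during the first $2^{n-1}$ rounds the run is tie-free and all runners make their intended moves.
\end{lemma}
\begin{proof}
We prove by induction that, in addition, all indices stay legal, no wheel moves back, and wheel $1$ of each clock advances exactly once per round. Consider one clock in a round $\rho\le2^{n-1}$.

A block of level $j$ that is used by $c$ bit players contributes $w_jb^c$ to $\Phi$. For a rotating clock this is Lemma~\ref{lem:ring}(c). By Lemma~\ref{lem:represent}, the blocks of the clock together contribute a constant plus $(b-1)^6U$, where
\[
U=\sum_{j=0}^nw_j\phi_j .
\]
By (\ref{eq:pot}), the players of the wheels minimize $U$.

{\em Moves of one wheel.} Suppose that all indices are legal. A flip in wheel $j$ changes only the part $w_{j-1}\phi_{j-1}+w_j\phi_j$ of $U$, which is at most $(2b^2+4)w_{j-1}$. If the flip makes an index illegal, it therefore strictly increases $U$. An advance keeps all indices legal exactly when
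\begin{equation}\label{eq:advance}
d_j<g_j,\qquad\text{and}\qquad j=1\ \text{ or }\ d_{j-1}=g_{j-1}.
\end{equation}
It then raises $d_j$ by one and, if $j\ge2$, resets $d_{j-1}$ to $0$. It changes $U$ by at most $-w_j+2w_{j-1}<0$. A backward move that keeps all indices legal is the reverse of such an advance, so it strictly increases $U$. After an advance, (\ref{eq:advance}) fails. Hence, during its three turns, wheel $j$ advances once if (\ref{eq:advance}) holds at their start, and otherwise it stays. There are no ties.

{\em Wheel $1$ advances.} Let $t_j$ count the advances of wheel $j$ so far, with $t_{n+1}=0$. Every advance preserves the equations $t_j=g_jt_{j+1}+d_j$. At the start of the round we thus have
\[
2^{n-1}>\rho-1=t_1\ge2^{n-2}d_n,
\]
and so $d_n<g_n$. Suppose that $d_j<g_j$ when the turns of wheel $j\ge2$ begin. Either $d_{j-1}<g_{j-1}$ already, or wheel $j$ advances and resets $d_{j-1}$. In both cases $d_{j-1}<g_{j-1}$ when the turns of wheel $j-1$ begin. It follows that wheel $1$ advances. The parity of its bits becomes $\rho\bmod2$.

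{\em The driver and the runners.} The two links of a runner contribute either $2b$ or $b^2+1$ to $\Phi$. So a flip of the driver changes the contribution of the links by less than $2^n(b-1)^2\le(b-1)^6w_0$. The unique best response of the driver therefore makes $\phi_0=0$, that is, $y=\rho\bmod2$.

After all drivers have acted, the link condition of Lemma~\ref{lem:ring}(b) holds for every runner. Bit players use whole blocks and no ring edges of the main family, so the hypothesis on $c$ holds in every family. Thus each runner in turn makes its intended move, as its unique best response. \qed
\end{proof}

To bound $C^*$ we use the {\em reference routing}, in which every runner escapes and every bit player chooses $0$. By Lemma~\ref{lem:represent}, at most one bit player then uses any block. So the congestion is at most $2$ on rotating blocks and at most $3n+1$ on static blocks. It is at most $1$ on links, and at most $2M$ on the rings of the main family.

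\subsection{Lower Bound for $C^*\le2$}

\begin{theorem}\label{thm:two}
There is a constant $L_0$ such that the following holds for all integers $L_0\le L\le m$. There is a game with at most $m$ edges, at most three paths per player, path lengths at most $L$, and $C^*\le2$, which has a tie-free round-robin run of $2^{\Omega(\sqrt L)}$ rounds in which every routing has $C=\Omega(L\log(2m/L))$.
\end{theorem}
\begin{proof}
Take the main family with $M=1$, and let $n=\lfloor\sqrt\ell\rfloor$. Divide its runners into as few groups of size at most $n^2$ as possible. For each group create a rotating clock, and attach to it the group and the runners of its own blocks.

A clock has $O(n)$ blocks, each with $O(n)$ edges and runners. So $O(n^2)$ runners are attached to it, which is fewer than $2^n$ when $\ell$ is large. The clock needs $O(n^2)$ edges, and its paths have length $O(n^2)$. Hence, for some constant $\kappa$, the game has at most $\kappa8^J\ell$ edges and path lengths at most $\kappa\ell$. Choose
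\[
\ell=\lfloor L/(8\kappa)\rfloor,\qquad J=1+\lfloor\log_8(m/L)\rfloor\ge\tfrac14\log(2m/L).
\]
Both size bounds are met, and $\ell$ is large if $L_0$ is. The reference routing gives $C^*\le2$. By Lemmas~\ref{lem:clock} and~\ref{lem:ring}(a), we have $C\ge J\ell$ throughout the first $2^{n-1}$ rounds. \qed
\end{proof}

Taking $L=m$ and using Proposition~\ref{prop:nash}, we obtain:

\begin{corollary}\label{cor:main}
For every sufficiently large $m$ there is a game with at most $m$ edges, at most three paths per player and $C^*\le2$, in which every Nash-routing has $C\le2b+\log_bm$, while some tie-free round-robin run has $C=\Omega(m)$ throughout $2^{\Omega(\sqrt m)}$ rounds.
\end{corollary}

\subsection{Lower Bound for Unrestricted $C^*$}

When $L$ is small, a large rotating clock does not fit into the paths. We then use static clocks, and we scale up the main family to compensate for their congestion.

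\begin{theorem}\label{thm:general}
There is a constant $L_0$ such that the following holds for all integers $L_0\le L\le m$. There is a game with at most $m$ edges, at most three paths per player, and path lengths at most $L$, which has a tie-free round-robin run of $2^{\Omega(m^{1/6})}$ rounds in which every routing has $C/C^*=\Omega(L\log(2m/L))$.
\end{theorem}
\begin{proof}
If $L\ge m^{1/3}$, apply Theorem~\ref{thm:two}. Otherwise let $M=n=\lfloor m^{1/6}\rfloor$ and $\ell=\lfloor L/2\rfloor$. Attach each runner of the main family to a static clock of its own. Such a clock needs $O(n)$ edges, and its paths have length $O(1)$. So all paths have length at most $L$ if $L_0$ is large.

For some constant $\kappa$, the number of edges is at most $\kappa8^JM^3\ell\le\kappa8^Jm^{5/6}$. We may thus choose $J=\lfloor\log_8(m^{1/6}/\kappa)\rfloor$, which is $\Omega(\log m)$ because $m\ge L_0$ is large. The reference routing gives $C^*\le4M$. By Lemmas~\ref{lem:clock} and~\ref{lem:ring}(a), throughout the first $2^{n-1}$ rounds we have $C\ge JM\ell$, and hence $C/C^*\ge J\ell/4$. \qed
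\end{proof}

\section{Conclusions}

For $L_0\le L\le m$, the worst-case ratio of exponential bottleneck games is $\Theta(L\log(2m/L))$ from round $\Theta(\log^2m)$ until round $2^{\Omega(m^{1/6})}$. Within this range, further rounds improve the guarantee by at most a constant factor.

A slower-growing cost avoids the problem, as an argument in the style of \cite{FFM,FM} shows. Let $pc_i=\sum_{e\in p_i}C_e^{\,d}$ with $d=\lceil\log m\rceil$. Put $B=12(d+1)C^*$ and $\Psi_\rho=\sum_eh_e(\rho)^{d+1}$. Lemma~\ref{lem:history} does not depend on the costs, so comparing every turn with $p_i^*$ gives
\[
\frac{\Psi_\rho}{d+1}\le C^*\sum_e\Bigl((h_e(\rho)+1)^d+(h_e(\rho-1)+1)^d\Bigr).
\]
Every integer $h\ge0$ satisfies $(h+1)^d\le B^d+3h^{d+1}/B$, as one sees by separating $h<B$ from $h\ge B$. Therefore $\Psi_\rho\le\frac13\Psi_{\rho-1}+\frac29mB^{d+1}$. Since $\Psi_1\le m(mB)^{d+1}$, after $O(\log^2m)$ rounds we have $\Psi_\rho\le mB^{d+1}$. Then $C\le2B=O(C^*\log m)$, whatever the path lengths are.

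Two questions remain open. The first is whether the duration in Corollary~\ref{cor:main} can be raised to $2^{\Omega(m)}$. This would be optimal, because $\Phi$ is an integer of size $2^{O(m)}$ when $C^*\le2$. The second is whether the lower bounds persist when each player may use every path between its source and destination.

\end{document}
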